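# A Short Proof of the Communication Lower Bound for Verifying Distribution Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

An untrusted prover wants to convince a verifier with $\widetilde O(\sqrt N)$ samples that a distribution $D$ over $[N]$ has a claimed entropy, distance from uniform, or support size. Herman (ECCC 2026) showed that this takes $\Omega(N\|D\|_2^2)$ bits of communication, even with secret coins or computational soundness.

We give a short, self-contained proof for the same hard distributions and the same range of parameters. The main step is a thinning argument. If each heavy element that was sampled twice is declared light with a small probability, independently, then a YES instance becomes a NO instance up to $o(1)$ error. This removes the need for gap disjointness, normal approximation and error amplification. The proof also bounds the expected communication of honest executions, with an explicit constant.

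## 1 Introduction

An analyst who has studied a distribution at length reports its entropy. A client with only a few samples of her own wants to check the report. How many bits must the two exchange?

Interactive proofs for distributions were introduced by Chiesa and Gur [CG18]. Herman and Rothblum [HR22, HR23] showed that $\widetilde O(\sqrt N)$ verifier samples suffice for entropy and other label-invariant quantities. Herman [Her26] then proved the first communication lower bound for general proof systems, and complemented it with a nearly matching protocol. This paper simplifies the proof of the lower bound, which is the main result of [Her26].

### 1.1 Our Results

**The model.** A proof system for a promise problem $(\mathcal F_0,\mathcal F_1)$ consists of a verifier $V$ and an honest prover $P$. The verifier has secret coins and draws at most $s$ samples from $D$. The prover may know $D$ exactly.

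- **Completeness:** if $D\in\mathcal F_0$, then $P$ makes $V$ accept with probability at least $2/3$.
- **Soundness:** if $D\in\mathcal F_1$, then no prover makes $V$ accept with probability above $1/3$.

The number of rounds is unrestricted. As usual, the bits sent so far determine who speaks next and whether the interaction has ended.

**Theorem 1.1** (Communication lower bound, [Her26, Theorem 1.1])**.** *Fix $k\in(1/2,1)$. There is a family of distributions over $[N]$, all with $\|D\|_2^2=\Theta(N^{-k})$, such that the following holds. Every proof system that verifies entropy, distance from uniform, or support size using*
$$s=o\left(\min\left\{1/\|D\|_2^2,\ N\|D\|_2\right\}\right)$$
*verifier samples, and in particular using $\widetilde O(\sqrt N)$ samples, communicates $\Omega(N\|D\|_2^2)$ bits on some member of the family. The same is true of computationally sound systems with a $\mathrm{poly}(N)$-time honest prover.*

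The formal statements are Corollaries 4.4 and 4.5 and Remark 4.7. They use the accuracy parameters of [Her26, Corollary 4.9].

**Comparison to [Her26].** To our knowledge, Herman's is the only earlier proof. We keep its hard distributions, its cheating prover and its random relabeling. We also keep its idea of encoding a disjointness instance in the elements sampled twice. The reduction and its analysis change in two ways.

- Herman adds a *fixed* number of light collisions. This gives the right mean, but a variance that is off by a factor of three. The resulting distance, $0.27$, is bounded using a discretized normal approximation from Stein's method and a numerical comparison of Gaussians, and is then absorbed by amplification. We add a *Poisson* number of collisions, so matching the mean matches the whole distribution.
- Herman assembles a sample around the players' sets. This uses a doubled domain, a gap version of disjointness with prescribed set sizes, and an analysis of four abort events. We start from a true public sample and edit it locally. Ordinary unique disjointness suffices, and the YES case is exact.

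Herman also invokes Razborov's theorem [Raz92]. We include a proof of the disjointness bound that we need.

**More related works.** The linear lower bound for disjointness is due to Kalyanasundaram and Schnitger [KS92] and Razborov [Raz92]. The proof in Section 3.2 is that of Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04], written with total variation distance (see also [RY20]).

Masking light collisions by heavy ones goes back to Batu et al. [BFR+13]. Valiant [Val11] compared samples by approximating their fingerprints with independent Poisson variables. The approximation we use, Claim 3.1, is classical, as is its proof by density ratios [DF87, DSW21]. Andoni, Malkin and Shekel Nosatzki [AMN19] used Poisson approximation and shared relabeling to reduce a variant of Gap-Hamming to two-party closeness testing.

## 2 Technical Overview

The hard distributions put half their mass on $K$ *heavy* elements. The other half is spread over about $N$ *light* elements in the YES case, and about $N/3$ in the NO case. The cheating prover finds the heavy set and imitates the honest prover for the YES distribution with that heavy set. So only the heavy set and the verifier's sample matter.

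**From YES to NO by thinning.** Call an element sampled exactly twice a *doubleton*. Among $2s$ samples there are about $s^2/(2K)$ heavy doubletons. There are about $s^2/(2N)$ light doubletons in the YES case, and three times as many in the NO case.

Declare each heavy doubleton of a YES sample light with probability $\rho\approx 2K/N$. The counts are essentially independent Poisson variables, and thinning keeps them so. The light doubletons now have their NO distribution, and the loss of heavy doubletons is far below one standard deviation.

**Many disjoint thinnings.** Color the heavy doubletons at random with $r\approx1/\rho$ colors. Making any one color light turns YES into NO. Alice and Bob, holding $A,B\subseteq[r]$, can make exactly the colors in $A\cap B$ light without communicating. A proof system therefore solves disjointness on $[r]$, which takes $\Omega(r)=\Omega(N/K)$ bits.

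## 3 Preliminaries

We write $\delta_{TV}$ for total variation distance. It is subadditive over independent coordinates, and applying a common randomized map cannot increase it.

### 3.1 Poissonization

In a sample of size $\mathrm{Poi}(m)$ from $D$, the multiplicities of the elements $x$ are independent $\mathrm{Poi}(mD(x))$ variables. Independent Poisson variables have a Poisson sum, and conditioned on that sum they are multinomial. If each of $\mathrm{Poi}(a)$ items is marked independently with probability $\rho$, the marked and unmarked counts are independent $\mathrm{Poi}(\rho a)$ and $\mathrm{Poi}((1-\rho)a)$ variables. This last fact is called *thinning*.

We also use
$$\delta_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|\le |a-b|/\sqrt a. \tag{1}$$
It follows from $\delta_{TV}(p,q)^2\le1-(\sum_x\sqrt{p(x)q(x)})^2$, whose right side here equals $1-e^{-(\sqrt a-\sqrt b)^2}$.

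**Claim 3.1** (Poisson approximation)**.** *Let $n\to\infty$ and $\lambda\to0$. Among $n$ independent $\mathrm{Poi}(\lambda)$ variables, let $t_j$ be the number that equal $j$. Then $t=(t_j)_{j\ge1}$ is $o(1)$-close to a sequence $Y=(Y_j)_{j\ge1}$ of independent Poisson variables with means $ne^{-\lambda}\lambda^j/j!$.*

*Proof.* Add an independent $Y_0\sim\mathrm{Poi}(ne^{-\lambda})$. Then $\sum_{j\ge0}Y_j\sim\mathrm{Poi}(n)$, and conditioned on this sum being $n$, the sequence $Y$ is distributed as $t$. So for every $y$,
$$\Pr[t=y]=\Pr[Y=y]\cdot\frac{\Pr[Y_0=n-\sum_{j\ge1}y_j]}{\Pr[\mathrm{Poi}(n)=n]}.$$
The largest atom of $\mathrm{Poi}(m)$ is at $\lfloor m\rfloor$, and by Stirling's formula it has mass $(1+o(1))/\sqrt{2\pi m}$. The fraction is thus at most $(1+o(1))e^{\lambda/2}=1+o(1)$, uniformly in $y$. Hence $\delta_{TV}(t,Y)=\sum_y(\Pr[t=y]-\Pr[Y=y])_+=o(1)$. □

### 3.2 Communication Complexity

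Alice holds $A\subseteq[r]$ and Bob holds $B\subseteq[r]$. They have public and private coins, and their transcript determines their verdict.

**Lemma 3.2** (Unique disjointness, after [BJKS04])**.** *Suppose that on every disjoint pair a protocol accepts with probability at least $p$ and sends at most $c$ bits in expectation. Suppose that on every pair with $|A\cap B|=1$ it accepts with probability at most $p-\varepsilon$, where $\varepsilon>0$. Then $c\ge\varepsilon^2r/8$.*

*Proof.* Draw $z,\sigma\in\{0,1\}^r$ uniformly and independently. Put each $i$ with $z_i=1$ into $A$ if $\sigma_i=0$, and into $B$ if $\sigma_i=1$. Let $\Pi$ be the transcript on these disjoint sets, and let $R$ be the public coins. Transcripts are prefix-free, so their entropy is at most their expected length. Since the $z_i$ are independent,
$$c\ge I(z;\Pi\mid\sigma,R)\ge\sum_i I(z_i;\Pi\mid\sigma,R).$$
Fix an $i$ whose term is at most $c/r$, and condition on $W=(R,(\sigma_j)_{j\ne i})$. For $u,v\in\{0,1\}$, let $Q_{uv}$ be the distribution of the transcript when the indicators of $i\in A$ and $i\in B$ are overwritten by $u$ and $v$. Put $d_A=\delta_{TV}(Q_{00},Q_{10})$ and $d_B=\delta_{TV}(Q_{00},Q_{01})$.

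Given $W$, the sets $A\setminus\{i\}$ and $B\setminus\{i\}$ are independent, so they act as private coins. Each transcript $\tau$ therefore has probability of the form $Q_{uv}(\tau)=\alpha_u(\tau)\beta_v(\tau)$, and so $Q_{00}Q_{11}=Q_{10}Q_{01}$ pointwise. For $x,y\ge0$ we have $1-xy\le(1-x)_++(1-y)_+$. Taking $x=Q_{10}/Q_{00}$ and $y=Q_{01}/Q_{00}$ gives
$$Q_{00}-Q_{11}\le(Q_{00}-Q_{10})_++(Q_{00}-Q_{01})_+,$$
which also holds where $Q_{00}=0$. The inputs behind $Q_{00}$ are disjoint, and those behind $Q_{11}$ meet exactly in $i$. Summing over accepting transcripts and averaging over $W$ gives $\varepsilon\le\mathbb E[d_A+d_B]$.

If a uniform bit selects one of two distributions at distance $d$, then each is at distance $d/2$ from their average. By Pinsker's inequality, the outcome has mutual information at least $d^2/2$ with the bit. Applying this to $z_i$, for each value of $\sigma_i$, gives
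$$\frac cr\ge\mathbb E\left[\frac{d_A^2+d_B^2}4\right]\ge\frac{(\mathbb E[d_A+d_B])^2}8\ge\frac{\varepsilon^2}8.\qquad\square$$

## 4 Proof of the Communication Complexity Lower Bound

Throughout this section, $K=K(N)$ and $s=s(N)$ are integers with
$$K=o(N),\qquad s\to\infty,\qquad s=o\big(\min\{K,N/\sqrt K\}\big). \tag{2}$$
Theorem 1.1 is the case $K=\Theta(N^k)$. Assuming $s\to\infty$ loses nothing there, because a verifier can ignore extra samples. Put $n_0=N-K$ and $n_1=\lfloor N/3\rfloor-K$.

**Definition 4.1** (Noisy Collisions Problem, [Her26])**.** *For $b\in\{0,1\}$, the family $\mathcal F_b$ consists of the distributions $\frac12U_H+\frac12U_L$, where $H,L\subseteq[N]$ are disjoint, $|H|=K$ and $|L|=n_b$. Here $U_T$ is the uniform distribution on $T$. Let $\mathtt{NCP}(N,K)=(\mathcal F_0,\mathcal F_1)$.*

We call $H$ the *heavy set*, and write $D_0(H)$ for the unique member of $\mathcal F_0$ with heavy set $H$. Every $D\in\mathcal F_b$ satisfies
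$$\|D\|_2^2=\frac1{4K}+\frac1{4n_b}=\frac{1+o(1)}{4K}.$$

**Definition 4.2** (Setups and fingerprints)**.** *A* setup *is a pair $(H,X)$, where $H\subseteq[N]$ has size $K$ and $X$ is a multiset of elements of $[N]$. Its* fingerprint *is $(h_j,\ell_j)_{j\ge1}$, where $h_j$ and $\ell_j$ count the elements inside and outside $H$, respectively, that occur exactly $j$ times in $X$.*

*The random setup $\mathbf S_b$ consists of the heavy set of a uniformly random $D\in\mathcal F_b$ and a sample of size $\mathrm{Poi}(2s)$ from $D$.*

### 4.1 A Reduction from Disjointness to NCP

**Proposition 4.3.** *For some $r=(1+o(1))N/(2K)$, there is a procedure with public coins and no communication in which Alice, given $A\subseteq[r]$, outputs a multiset $X_A$, and Bob, given $B\subseteq[r]$, outputs a set $H_B$ of size $K$, such that:*

- *if $A\cap B=\emptyset$, then $(H_B,X_A)$ is distributed exactly as $\mathbf S_0$;*
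- *if $|A\cap B|=1$, then $(H_B,X_A)$ is $o(1)$-close to $\mathbf S_1$, uniformly in $A$ and $B$.*

We first derive the lower bound from this proposition.

**Corollary 4.4** (Lower bound for NCP)**.** *Assume (2). Let $(V,P)$ be a proof system for $\mathtt{NCP}(N,K)$ with at most $s$ verifier samples, whose honest execution on each $D\in\mathcal F_0$ sends at most $c$ bits in expectation. Then*
$$c\ge(1-o(1))\frac N{144K}=\left(\frac1{36}-o(1)\right)N\|D\|_2^2 .$$

*Proof.* Let $P_H$ be the strategy of $P$ on input $D_0(H)$. Alice and Bob run the procedure of Proposition 4.3. Alice announces whether $|X_A|\ge s$, and they reject if not. Otherwise she orders $X_A$ uniformly at random and runs $V$ on its first $s$ entries, while Bob plays $P_{H_B}$. She then announces the verdict.

Suppose the setup is $\mathbf S_b$. By Chebyshev's inequality, the sample has size at least $s$ with probability $1-o(1)$. Conditioned on this, $V$ receives $s$ independent samples from a uniformly random $D\in\mathcal F_b$, and interacts with $P_H$ for the heavy set $H$ of $D$. For $b=0$ this is the honest execution. For $b=1$, once $D$ is fixed, $P_H$ is a fixed cheating strategy, so $V$ accepts with probability at most $1/3$.

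Disjoint pairs are therefore accepted with probability at least $2/3-o(1)$, using at most $c+2$ bits in expectation. Pairs with $|A\cap B|=1$ are accepted with probability at most $1/3+o(1)$. Lemma 3.2 gives $c+2\ge(1/3-o(1))^2r/8$, and $r\to\infty$. □

A proof system *estimates* a quantity if the verifier either rejects or outputs a value, with two guarantees. With the honest prover, it outputs an accurate value with probability at least $2/3$. With any prover, it outputs an inaccurate value with probability at most $1/3$. In *$(\delta_c,\delta_f)$-verification* of a property, the YES instances are at distance at most $\delta_c$ from the property, and the NO instances are at distance at least $\delta_f$.

**Corollary 4.5** (Applications)**.** *Assume (2). With at most $s$ verifier samples, each of the following tasks requires $\Omega(N/K)=\Omega(N\|D\|_2^2)$ bits on some $D\in\mathcal F_0$:*

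1. *estimating entropy within $1/3$, distance from uniform within $1/20$, or support size within $N/8$, even if all nonzero probabilities are promised to be at least $1/(2N)$;*
2. *$(1/2,7/12)$-verification of uniformity;*
3. *$(0,1/(4\log_2N))$-verification of having entropy $1+\frac12\log_2(Kn_0)$.*

*Proof.* All nonzero probabilities in both families are at least $1/(2N)$. For large $N$, the three quantities are as follows.

| | entropy | distance from $U_{[N]}$ | support size |
|---|---|---|---|
| $\mathcal F_0$ | $1+\frac12\log_2(Kn_0)$ | $1/2-K/N$ | $N$ |
| $\mathcal F_1$ | $1+\frac12\log_2(Kn_1)$ | at least $2/3$ | $\lfloor N/3\rfloor$ |

The gaps are at least $\frac12\log_23>0.79$, $1/6$ and $2N/3$. Each exceeds twice the error allowed in task 1, so accepting exactly the outputs that are accurate for $\mathcal F_0$ solves $\mathtt{NCP}$. Task 2 solves $\mathtt{NCP}$ directly.

For task 3, the entropies of two distributions over $[N]$ at distance $\delta$ differ by at most $\delta\log_2N$ plus the binary entropy of $\delta$ [Aud07]. For $\delta\le1/(4\log_2N)$ this is at most $1/4+o(1)<0.79$, so every member of $\mathcal F_1$ is a NO instance. In all cases Corollary 4.4 applies. □

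### 4.2 Proving Proposition 4.3

Let $\mu_j(n)=ne^{-s/n}(s/n)^j/j!$. For $n\in\{K,n_0,n_1\}$ we have $s=o(n)$, so $\mu_2(n)=(1+o(1))s^2/(2n)$. Define
$$\rho=\frac{\mu_2(n_1)-\mu_2(n_0)}{\mu_2(K)}=(2+o(1))\frac KN,\qquad r=\lfloor1/\rho\rfloor .$$

**Claim 4.6** (Thinning turns YES into NO)**.** *In the fingerprint of $\mathbf S_0$, transfer each of the $h_2$ heavy doubletons to $\ell_2$ independently with probability $\rho$. The result is $o(1)$-close to the fingerprint of $\mathbf S_1$.*

*Proof.* The heavy and light parts of the fingerprint of $\mathbf S_b$ are independent. By Claim 3.1, at a cost of $o(1)$ we may replace its entries by independent variables $h_j\sim\mathrm{Poi}(\mu_j(K))$ and $\ell_j\sim\mathrm{Poi}(\mu_j(n_b))$. By thinning, the YES entries are still independent Poisson variables after the transfer. So we can compare them with the NO entries one at a time.

- The entry $\ell_2$ now has mean $\mu_2(n_0)+\rho\mu_2(K)=\mu_2(n_1)$, so it agrees exactly. So does each $h_j$ with $j\ne2$.
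- The two means of $h_2$ are $(1-\rho)\mu_2(K)$ and $\mu_2(K)$. By (1), this costs at most $\rho\sqrt{\mu_2(K)}=O(s\sqrt K/N)$.
- The two means of $\ell_1$ are $se^{-s/n_b}=s-O(s^2/N)$. By (1), this costs $O(s^{3/2}/N)$.
- On either side, all $\ell_j$ with $j\ge3$ vanish except with probability at most $\sum_{j\ge3}\mu_j(n_b)\le n_b(s/n_b)^3=O(s^3/N^2)$.

By (2), $s\sqrt K/N=o(1)$ and $s^3/N^2=(s/K)(s\sqrt K/N)^2=o(1)$. □

*Proof of Proposition 4.3.* The players use the following procedure.

> **Setup procedure**
>
> 1. **Public coins.** Draw $(H,X)\sim\mathbf S_0$. If $|X|>K$, skip to step 4. Independently for each heavy doubleton $x$, choose at most one color from $[r]$, each color having probability $\rho$. Assign to each such $x$ two unsampled elements $x'\in H$ and $x''\notin H$, with all assigned elements distinct.
> 2. **Alice.** For each $x$ with color in $A$, replace both copies of $x$ in $X$ by $x'$.
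> 3. **Bob.** For each $x$ with color in $B$, replace $x'$ in $H$ by $x''$.
> 4. **Output.** Apply a fresh public uniform permutation of $[N]$ to Alice's multiset and Bob's set. The results are $X_A$ and $H_B$.

The assignment in step 1 is possible. If $|X|\le K$, then at most $K-h_2$ distinct elements were sampled, while $H$ and its complement each have at least $K$ elements.

Two setups with the same fingerprint differ by a permutation of $[N]$. So a random setup with a permutation-invariant distribution is uniform given its fingerprint. The output, $\mathbf S_0$ and $\mathbf S_1$ are all permutation-invariant, and hence it suffices to compare their fingerprints.

Consider a heavy doubleton $x$ of color $i$ after steps 2 and 3. If $i\notin A$, its two copies stay on $x$, which is still in Bob's set. If $i\in A$, they move to $x'$, which is in Bob's set unless $i\in B$. The element $x''$ never occurs in Alice's multiset. So the only change to the fingerprint is that *the doubletons with color in $A\cap B$ pass from $h_2$ to $\ell_2$*.

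**Case I: $A\cap B=\emptyset$.** The fingerprint is unchanged, so the output is distributed as $\mathbf S_0$.

**Case II: $A\cap B=\{i\}$.** The procedure skips to step 4 with probability at most $2s/K=o(1)$, by Markov's inequality. Otherwise each heavy doubleton receives color $i$, and is transferred, independently with probability $\rho$. By Claim 4.6, the output is $o(1)$-close to $\mathbf S_1$. □

**Remark 4.7** (Computational soundness)**.** Suppose $P$ runs in time $\mathrm{poly}(N)$, and soundness holds only against $\mathrm{poly}(N)$-time provers with sample access to $D$. We used soundness only against $P_H$. As observed in [Her26], an efficient prover can play this strategy.

The prover draws $O(K\log N)$ samples and keeps the elements with empirical frequency at least $1/(4K)$. Heavy elements have probability $1/(2K)$ and all others have probability $o(1/K)$. By Chernoff and union bounds, the prover recovers $H$ with probability $1-o(1)$. It then runs $P$ on $D_0(H)$.

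Thus $P_H$ is accepted with probability at most $1/3+o(1)$, which suffices for Corollaries 4.4 and 4.5. A common reference string, if there is one, is drawn from the public coins. This completes the proof of Theorem 1.1.

### 4.3 Lower Bound for Tolerant Identity Verification

Corollary 4.4 also gives [Her26, Theorem 1.3], the same lower bound for $(1/16,5/64)$-verification of identity to an explicit distribution. The reference distribution can simply be $U=U_{[N]}$.

Given an instance $D$ of $\mathtt{NCP}$, run the identity protocol on $D'=\frac18D+\frac78U$. Each sample of $D'$ costs at most one sample of $D$. The distance $\delta_{TV}(D',U)=\frac18\delta_{TV}(D,U)$ is at most $1/16$ on $\mathcal F_0$, and at least $1/12>5/64$ on $\mathcal F_1$. Finally, $\|D'\|_2^2=\frac1{64}\|D\|_2^2+\frac{63}{64N}=\Theta(1/K)$. So under (2) the protocol sends $\Omega(N\|D'\|_2^2)$ bits.
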